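# Exact Representation of Log-concave Distributions using Well-conditioned Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Pabbaraju, Sevekari and Risteski proved that a log-concave distribution on $\mathbb R^d$ with condition number $\kappa$, padded with $d$ Gaussian coordinates, can be approximated in Wasserstein distance by affine coupling networks. Their networks have condition number $\kappa^{O(1)}$ on a compact set, and become deeper as the error decreases.

We show that the error can be zero. With nine padding coordinates, a network of $O(d)$ affine coupling blocks with locally Lipschitz non-linearities maps the standard Gaussian *exactly* to the padded target. Its condition number is at most $(1+\eta)\sqrt\kappa$ on the *whole space*, for any prescribed $\eta>0$, and $\sqrt\kappa$ is optimal. If no conditioning bound is required, the same depth and padding represent every positive $C^2$ density exactly. The proof shows that affine couplings compute certain rational splines exactly, and uses these splines to cancel the error of an approximate transport.

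## 1 Introduction

A normalizing flow describes a density as the image of a Gaussian under an invertible map. In an affine coupling flow [DKB15, DSB17], each layer freezes some coordinates and uses them to rescale and shift the others. Likelihoods are then cheap to evaluate, but it is unclear which distributions such layers can produce, particularly when the Jacobian must stay away from singularity.

The first universality theorems [HDC20, TIT+20, KMR21] gave no conditioning bound uniform in the accuracy. Lee, Pabbaraju, Sevekari and Risteski [LPSR21] obtained one for $p\propto e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$. For each $\epsilon>0$, they construct a network on $\mathbb R^{2d}$ that takes a Gaussian truncated to a compact set to within $\epsilon$ of $p\times\mathcal N(0,I_d)$ in $W_1$. Their bound on the condition number holds on that compact set, and is a polynomial in $\kappa$ of size at least $\kappa^2$.

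Their network discretizes a differential equation, so it reaches the target only in the limit of infinite depth. The later universality theorems we know of are also limiting statements.

**Question:** *Can one finite affine coupling network produce the target exactly, while being well-conditioned everywhere?*

We prove that it can. The depth depends only on the dimension, the padding is an absolute constant, and the conditioning is arbitrarily close to the best that any map can guarantee on this class. The method also applies beyond log-concavity, the problem left open in [LPSR21].

## 2 Overview of results

### 2.1 Notation

We write $\gamma_n=\mathcal N(0,I_n)$ and identify densities with measures. Smooth means $C^\infty$.

**Definition 1.** An *affine coupling block* is a map
$$(x_S,x_{S^c})\mapsto (x_S,\;x_{S^c}\odot s(x_S)+t(x_S)),$$
where the *non-linearities* $s,t$ are locally Lipschitz and $s$ has positive entries. A *network* is a finite composition of blocks. As in [LPSR21], the set $S$ may vary between blocks. A network is *smooth* if its non-linearities are. In a network *with parameter* $a$, the non-linearities are locally Lipschitz functions of $(x_S,a)$.

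The inverse of a block is a block. We often write blocks as assignments, such as $y\leftarrow s(x)y+t(x)$.

**Definition 2.** A map $f:\mathbb R^n\to\mathbb R^n$ is *$(A,B)$-conditioned*, where $0<A\le B$, if it is a $C^1$ diffeomorphism and all singular values of $Df(z)$ lie in $[A,B]$ for every $z\in\mathbb R^n$.

**Definition 3.** A *coordinate map* is a smooth diffeomorphism of $\mathbb R^d$ that changes only one coordinate and is increasing in that coordinate.

### 2.2 Main result

Throughout, $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $p\propto e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. For every $\eta\in(0,1)$ there is a network $f$ on $\mathbb R^{d+9}$ with at most $C_0d$ blocks such that*
$$f_\#\gamma_{d+9}=p\times\gamma_9 .$$
*Moreover, $f$ is a $C^1$ diffeomorphism, and for all $z\in\mathbb R^{d+9}$,*
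$$\frac{1-\eta}{\sqrt\kappa}\le\sigma_{\min}(Df(z))\le\sigma_{\max}(Df(z))\le1+\eta .$$

Log-concavity serves only to supply a well-conditioned transport map, as the next theorem shows.

**Theorem 2.** *Let $p$ be a positive $C^2$ probability density on $\mathbb R^d$.*

*(a) Some network $f$ with at most $C_0d$ blocks is a $C^1$ diffeomorphism with $f_\#\gamma_{d+9}=p\times\gamma_9$.*

*(b) Suppose $p=T_\#\gamma_d$, where $T$ is a composition of $m$ coordinate maps and is $(A,B)$-conditioned with $A\le1\le B$. For every $\eta\in(0,1)$, some $((1-\eta)A,(1+\eta)B)$-conditioned network $f$ with at most $28m+C_0d$ blocks satisfies $f_\#\gamma_{d+9}=p\times\gamma_9$.*

**Corollary 3.** *Let $p$ be a mixture of Gaussians with identity covariance and means of norm at most $R$. For every $\eta\in(0,1)$, the distribution $p\times\gamma_9$ is the image of $\gamma_{d+9}$ under a $(1-\eta,(1+\eta)e^{R^2/2})$-conditioned network with $O((1+R^2)d)$ blocks.*

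**Remark 1.** Both bounds in Theorem 1 are optimal up to $\eta$. For $p=\mathcal N(0,\kappa^{-1}I)$, every $(A,B)$-conditioned map taking $\gamma_{d+9}$ to $p\times\gamma_9$ has $A\le\kappa^{-1/2}$ and $B\ge1$ (Appendix E.2).

**Remark 2.** As in [LPSR21], the conditioning bound concerns the whole network. We give no quantitative bound for individual blocks. A global one is impossible: for some targets in Theorem 1, no exact network has all its blocks globally Lipschitz (Appendix E.2).

**Remark 3.** The non-linearities in [LPSR21] are polynomials. Polynomials produce only analytic densities, so an exact theorem needs a larger class. Ours have kinks of ReLU type, which cancel in the composition. The determinant $\det Df$ is still the product of the scale factors, since the two are continuous and agree almost everywhere.

**Remark 4.** For $d\le8$ we use more padding than [LPSR21]. For $d\ge9$, appending untouched coordinates gives Theorem 1 on their space $\mathbb R^{2d}$.

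## 3 Preliminaries

### 3.1 The fine topology

Let $|\phi|_r(x)$ be the largest absolute value at $x$ of a partial derivative of $\phi$ of order $0,\dots,r$. The *fine* (strong Whitney) $C^r$ topology has basic neighborhoods
$$\{\psi:\ |\psi-\phi|_r(x)<\epsilon(x)\text{ for all }x\},$$
where $\epsilon$ is any positive continuous function. Equivalently, one prescribes a separate $C^r$ tolerance on each member of a locally finite cover by compact cubes.

**Fact 1** ([Hir76, Ch. 2], [Mic80, §7]). *Smooth functions are finely $C^r$ dense among $C^r$ functions. For $r\ge1$, the smooth diffeomorphisms of $\mathbb R^n$ form a finely $C^r$ open set of smooth maps, on which composition and inversion are continuous.*

We use three elementary observations.

* **(F1)** For a smooth density $\rho$, the map $F\mapsto F_\#\rho=(\rho\circ F^{-1})|\det DF^{-1}|$ is continuous from the fine $C^3$ topology to the fine $C^2$ topology.
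* **(F2)** Every fine $C^2$ neighborhood of a positive $C^2$ probability density contains a smooth positive probability density. To see this, approximate closely and restore the mass with a small multiple of a fixed bump function.
* **(F3)** Every fine $C^r$ neighborhood of $0$ contains a smooth positive function, obtained by summing a partition of unity with small positive coefficients.

### 3.2 Transport maps

**Theorem 4** (Caffarelli). *Let $p\propto e^{-U}$, with $U$ smooth and $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$. The Brenier map $T$ from $\gamma_d$ to $p$ is a smooth diffeomorphism with symmetric Jacobian, and $\beta^{-1/2}I\preceq DT\preceq\alpha^{-1/2}I$.*

The bounds are the contraction theorem [Caf00], in the form of [CP23, Theorem 1], applied to $T$ and $T^{-1}$. Smoothness is [CF19, Corollary 5].

The next lemma is proved in Appendix E.1.

**Lemma 1.** *(a) A smooth map $T:\mathbb R^d\to\mathbb R^d$ with $DT+DT^\top\succeq cI$ for a constant $c>0$ is a composition of $d$ coordinate maps.*

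*(b) Every smooth positive probability density on $\mathbb R^d$ equals $T_\#\gamma_d$ for a composition $T$ of $2d$ coordinate maps.*

## 4 Proof of Theorems 1 and 2

### 4.1 Overview of strategy

We first approximate a transport map in the fine topology, using two padding coordinates. The resulting density has an error that decays as fast as we like, but is otherwise arbitrary.

We then remove this error using seven more coordinates. The basic operation takes an amount $\sigma(x)$ of mass from each point $x$ and deposits it at $x+b$, for a fixed vector $b$. It changes the density by
$$\Delta_b\sigma(x):=\sigma(x-b)-\sigma(x).$$
We implement it by a network close to the identity, with no remainder term. Removing the error thus becomes a linear equation, which we solve by Fourier series.

This section states the four ingredients and deduces the theorems from them. The ingredients are proved in Appendices A–D.

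### 4.2 Approximation on the whole space

**Lemma 2.** *Let $g$ be a coordinate map of $\mathbb R^d$. Every fine $C^3$ neighborhood of $g\times\mathrm{id}_{\mathbb R^2}$ contains a smooth network with at most $28$ blocks.*

Three blocks suffice where a padding coordinate is bounded. With two padding coordinates, we can freeze the larger one and regard the smaller one as bounded.

### 4.3 Exact computation of splines

Let $u_j=j/6$. For $a=(a_0,\dots,a_6)\in(0,\infty)^7$, let $\ell_a$ be the function on $[0,1]$ that is affine on each $[u_j,u_{j+1}]$ and has $\ell_a(u_j)=1/a_j$. Put
$$P_a=\ell_a^{-2},\qquad Z(a)=\int_0^1P_a=\frac16\sum_{j=0}^5a_ja_{j+1},\qquad G_a(u)=\frac1{Z(a)}\int_0^uP_a. \tag{1}$$
Then $G_a$ is a $C^1$, piecewise Möbius bijection of $[0,1]$. It pushes $P_a\,du$ to $Z(a)\,du$.

If $v\sim\gamma_2$, then $u(v)=1-e^{-|v|^2/2}$ is uniform and independent of the direction of $v$. Let $\Gamma_a:\mathbb R^2\to\mathbb R^2$ be the map that preserves each ray from the origin and satisfies $u(\Gamma_av)=G_a(u(v))$.

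**Lemma 3.** *The map $\Gamma_a\times\mathrm{id}_{\mathbb R^5}$ is a network with parameter $a$ and $O(1)$ blocks.*

This is an identity on all of $\mathbb R^7$. The five extra coordinates are returned unchanged, whatever their initial values.

### 4.4 Moving a prescribed amount of mass

**Lemma 4.** *Let $\rho$ be a positive $C^1$ function on $\mathbb R^n$, let $e$ be a coordinate vector, and let $\alpha\in(0,1]$, $\eta\in(0,1)$. For all $(\tilde\rho,\sigma)$ in some fine $C^1$ neighborhood of $(\rho,0)$, there is a $(1-\eta,1+\eta)$-conditioned network with $O(1)$ blocks that pushes $\tilde\rho\times\gamma_7$ to $(\tilde\rho+\Delta_{\alpha e}\sigma)\times\gamma_7$.*

The number of blocks is an absolute constant. The next lemma shows that $4n$ such moves can produce any small change of density.

**Lemma 5.** *There are $\alpha_0,\dots,\alpha_3\in(0,1]$ with the following property. For every positive continuous $\epsilon$ on $\mathbb R^n$, there is a fine $C^2$ neighborhood of $0$ in which every $h$ with $\int h=0$ can be written as*
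$$h=\sum_{i=1}^n\sum_{j=0}^3\Delta_{\alpha_je_i}\sigma_{ij},\qquad \sigma_{ij}\in C^1,\quad|\sigma_{ij}|_1<\epsilon .$$

### 4.5 Putting the components together

**Lemma 6.** *Let $\rho$ be a positive $C^2$ probability density on $\mathbb R^n$, and let $\eta\in(0,1)$. For every probability density $\tilde\rho$ in some fine $C^2$ neighborhood of $\rho$, a $(1-\eta,1+\eta)$-conditioned network with $O(n)$ blocks pushes $\tilde\rho\times\gamma_7$ to $\rho\times\gamma_7$.*

*Proof.* Apply Lemma 4 at $\rho$, with tolerance $\eta/(8n)$, to each of the $4n$ vectors $\alpha_je_i$. Let $\mathcal V$ be the intersection of the resulting neighborhoods.

Decompose $h=\rho-\tilde\rho$ by Lemma 5, and add its terms to $\tilde\rho$ one at a time. If $\epsilon$ and the neighborhood of $\rho$ are small enough, each partial sum, paired with the next $\sigma_{ij}$, lies in $\mathcal V$. Compose the $4n$ networks. The singular values lie between $(1-\eta/8n)^{4n}\ge1-\eta$ and $(1+\eta/8n)^{4n}\le1+\eta$. ∎

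*Proof of Theorem 2(b).* By Lemma 2 and Fact 1, every fine $C^3$ neighborhood of $T\times\mathrm{id}_{\mathbb R^2}$ contains a smooth network $f_0$ with at most $28m$ blocks. Fix a small $\eta'>0$. By (F1), we can choose $f_0$ so that:

* $f_0$ is $((1-\eta')A,(1+\eta')B)$-conditioned;
* $(f_0)_\#\gamma_{d+2}$ lies in the neighborhood of $p\times\gamma_2$ given by Lemma 6 with tolerance $\eta'$.

Let $F$ be the network from that lemma. Then $f=F\circ(f_0\times\mathrm{id}_{\mathbb R^7})$ works for small $\eta'$. If $T$ has no conditioning bound, we omit the first requirement and still obtain an exact network that is a $C^1$ diffeomorphism. ∎

*Proof of Theorems 1 and 2(a).* By (F2), choose a smooth positive probability density $\tilde p$ in the neighborhood of $p$ given by Lemma 6 with tolerance $\eta'$. Then $O(d)$ blocks take $\tilde p\times\gamma_9$ to $p\times\gamma_9$, with singular values in $[1-\eta',1+\eta']$. It remains to produce $\tilde p\times\gamma_9$.

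For Theorem 2(a), use Lemma 1(b) and the preceding proof with $m=2d$.

For Theorem 1, we may also require
$$(1-\eta')I\preceq-\nabla^2\log\tilde p\preceq(1+\eta')\kappa I,$$
since this holds throughout a fine $C^2$ neighborhood of $p$. By Theorem 4, the Brenier map onto $\tilde p$ is smooth and $\big(((1+\eta')\kappa)^{-1/2},(1-\eta')^{-1/2}\big)$-conditioned. By Lemma 1(a), it is a composition of $d$ coordinate maps. Apply Theorem 2(b) with tolerance $\eta'$, and take $\eta'$ small. ∎

*Proof of Corollary 3.* We use the heat flow map [KM12, MS23]. Write $p$ as the law of $Y+W$, where $|Y|\le R$ and $W\sim\gamma_d$ is independent of $Y$. The laws of $tY+W$, for $0\le t\le1$, are transported by the smooth field $b_t(x)=\mathbb E[Y\mid tY+W=x]$. Its Jacobian is $t\operatorname{Cov}(Y\mid tY+W=x)$, which lies between $0$ and $tR^2I$. The time-one map is therefore $(1,e^{R^2/2})$-conditioned.

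Split $[0,1]$ into at most $1+R^2$ intervals, each with $\int tR^2dt\le1/2$. The flow over each has Jacobian within $e^{1/2}-1<1$ of $I$, so Lemma 1(a) applies to it. Now use Theorem 2(b). ∎

## 5 Related Work

The closest work is [LPSR21], whose setting and Gaussian padding we adopt. Teshima et al. [TIT+20] prove $L^p$ universality of affine couplings by reducing to maps that change one coordinate, a reduction we also use. Lyu et al. [LCF+22] obtain $C^k$ approximation on compact sets with zero padding. Draxler et al. [DWSK24] prove universality without padding using well-conditioned blocks, measuring convergence by the loss improvement of a further block. They bound neither the depth nor the conditioning of the composition. For other architectures, Iske and Schönlieb [IS26] study approximation by bi-Lipschitz diffusion flows, and Geshkovski and Ruiz-Balet [GR26] approximate maps and their pushforwards by neural ODEs. None of these works gives exact representation by a finite affine coupling network.

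Several devices in our proof come from elsewhere.

* Exchanging a coordinate with zero or shrunken padding in three blocks is the idea behind [HDC20, KMR21, LCF+22].
* Approximation in the fine topology by means of shears appears in complex analysis [KW18].
* Piecewise Möbius splines were used as flow layers in [DEL20]. Their description by piecewise $SL_2$ maps is familiar from the study of Thompson's groups [Gre87].
* Commutators with an auxiliary variable of arbitrary value appear in stable tameness [Smi89] and in register programs [BC92].
* The infinite repetition in Appendix B.3 is the device of [Mat71].
* Using several rotations to weaken small divisors follows [Mos90].

## 6 Conclusion

With nine Gaussian padding coordinates, affine coupling networks of depth $O(d)$ represent every positive $C^2$ density exactly. On the log-concave class of [LPSR21], they do so with essentially optimal conditioning on the whole space. We do not know how far the padding can be reduced, or whether the depth can be made independent of $d$. We also make no claim about the cost of evaluating or learning the non-linearities.

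## References

* [BC92] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
* [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
* [CF19] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019. Numbering as in arXiv:1902.07621.
* [CP23] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
* [DEL20] H. Dolatabadi, S. Erfani, C. Leckie. Invertible generative modeling using linear rational splines. AISTATS, 2020.
* [DKB15] L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. ICLR Workshop, 2015.
* [DSB17] L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. ICLR, 2017.
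* [DWSK24] F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.
* [GR26] B. Geshkovski, D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.
* [Gre87] P. Greenberg. Pseudogroups of $C^1$ piecewise projective homeomorphisms. *Pacific J. Math.*, 1987.
* [HDC20] C.-W. Huang, L. Dinh, A. Courville. Augmented normalizing flows. arXiv:2002.07101.
* [Hir76] M. Hirsch. *Differential Topology*. Springer, 1976.
* [IS26] M. Iske, C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.
* [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
* [KMR21] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.
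* [KW18] F. Kutzschebauch, E. F. Wold. Carleman approximation by holomorphic automorphisms of $\mathbb C^n$. *J. Reine Angew. Math.*, 2018.
* [LCF+22] J. Lyu et al. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906.
* [LPSR21] H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. NeurIPS, 2021. arXiv:2107.02951.
* [Mat71] J. Mather. The vanishing of the homology of certain groups of homeomorphisms. *Topology*, 1971.
* [Mic80] P. Michor. *Manifolds of Differentiable Mappings*. Shiva, 1980.
* [Mos90] J. Moser. On commuting circle mappings and simultaneous Diophantine approximations. *Math. Z.*, 1990.
* [MS23] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.
* [Smi89] M. K. Smith. Stably tame automorphisms. *J. Pure Appl. Algebra*, 1989.
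* [TIT+20] T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.

## A Proof of Lemma 2

Let $t$ be the coordinate changed by $g$, let $z$ denote the other data coordinates, and let $y,\tilde y$ be the padding. We regard a coordinate map as a function of $t$ depending smoothly on $z$. Primes denote derivatives in $t$.

**Step 1: reduction to a conjugate of a translation.** The coordinate map $g_+(t)=\log(e^t+e^{g(t)})$ exceeds both $t$ and $g(t)$. We have $g=(g_+\circ g^{-1})^{-1}\circ g_+$. By Fact 1, it suffices to approximate with $14$ blocks any coordinate map $k$ satisfying $k(t)>t$.

Fix a smooth, compactly supported probability density $\beta$ that is positive on $[0,1]$. With $k^j$ denoting iterates, put
$$\zeta(t)=\frac{\beta(t/k(0))}{k(0)},\qquad\Theta=\sum_{j\in\mathbb Z}(\zeta\circ k^j)\,(k^j)',\qquad c(t)=\int_0^t\Theta .$$
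The sum is locally finite in $(t,z)$, because $k(t)-t$ has a positive lower bound on compact sets. It is positive, because every orbit meets $[0,k(0)]$. Changing variables in each term gives $\int_t^{k(t)}\Theta=\int_{\mathbb R}\zeta=1$. Hence $c(k(t))=c(t)+1$, and in particular $c$ is onto. So $c$ is a coordinate map. Write $\hat c=c\times\mathrm{id}_{\mathbb R^2}$.

**Step 2: approximating $\hat c$ on a region.** Let $\Omega_r=\{|y|\le|\tilde y|+r\}$. Given a smooth positive function $\delta$ of $(t,z,\tilde y)$, let $N$ be the network
$$y\leftarrow t+\delta(t)y,\qquad t\leftarrow t-y+c(y),\qquad y\leftarrow\big(y-c^{-1}(t)\big)\frac{c'(c^{-1}(t))}{\delta(c^{-1}(t))}.$$
By Taylor's theorem,
$$c^{-1}\big(c(t+s)-s\big)=t+s\,\psi(t,s),\qquad\psi(t,0)=1-1/c'(t),$$
for a smooth function $\psi$ that does not depend on $\delta$. Put $s=\delta(t)y$, $\psi=\psi(t,s)$ and $\bar t=t+s\psi$. Expanding $\delta(\bar t)$ around $t$ shows that $N$ maps $(t,y)$ to
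$$\left(c(\bar t),\;\; y\,\frac{(1-\psi)\,c'(\bar t)}{1+y\psi\int_0^1\delta'(t+\theta s\psi)\,d\theta}\right).\tag{2}$$

The part of $\Omega_3$ lying over a unit cube in $(t,z,\tilde y)$ is compact. On this part, (2) tends to $(c(t),y)$ in $C^3$ as $\delta\to0$ in $C^4$ on the concentric cube of side $3$. These larger cubes form a locally finite family. By (F3), we can therefore arrange $|N-\hat c|_3<\epsilon$ on $\Omega_3$, for any given positive continuous $\epsilon$.

**Step 3: covering the plane.** Choose a smooth $\chi(y,\tilde y)$ that equals $0$ outside $\Omega_1$ and equals $1$ where $|\tilde y|>|y|+1$. Let $J$ and $\tilde J$ be the blocks $t\leftarrow t+\chi$ and $t\leftarrow t+1-\chi$. Then
$$k\times\mathrm{id}=(\hat c^{-1}J\hat c)\,(\hat c^{-1}\tilde J\hat c).$$

Choose a smooth $\phi(y,\tilde y)$ equal to $1$ on $\Omega_2$ and supported in $\Omega_3$. Set $\bar N=\hat c+\phi\,(N-\hat c)$. By Step 2, we can put $\bar N$ in any fine $C^3$ neighborhood of $\hat c$. In particular, we may assume that it is a diffeomorphism and moves $y$ by less than $1$. It fixes $\tilde y$, so $\bar N^{-1}(\Omega_1)\subset\Omega_2$. Hence $N^{-1}=\bar N^{-1}$ on $\Omega_1$.

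The block $J$ preserves $\Omega_1$ and is the identity outside it. Consequently $N^{-1}JN=\bar N^{-1}J\bar N$ everywhere. The left side has seven blocks, and the right side is finely close to $\hat c^{-1}J\hat c$ by Fact 1. Exchanging $y$ and $\tilde y$ handles the other factor. ∎

## B Proof of Lemma 3

We suppress $a$ and write $G=G_a$ and $\ell=\sqrt{Z(a)}\,\ell_a$, so that $G'=\ell^{-2}$.

### B.1 Regularity of $\Gamma_a$

With $\tau=|v|^2/2$, we have
$$\Gamma_a(v)=\sqrt{\varrho(\tau)}\,v,\qquad \varrho(\tau)=\frac{g(\tau)}\tau,\qquad g(\tau)=-\log\big(1-G(1-e^{-\tau})\big).$$
The function $g$ is $C^1$ in $(a,\tau)$, with $g'>0$. Near $\tau=0$ it is smooth and $g(0)=0$. So $\varrho$ is positive and $C^1$, with $\varrho(0)=\ell(0)^{-2}$. It follows that $(a,v)\mapsto(a,\Gamma_av)$ is a $C^1$ diffeomorphism.

On the last spline interval, $1-G(u)=(1-u)/(\ell(u)\ell(1))$. Thus, for large $\tau$,
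$$g(\tau)=\tau+\log\big(\ell(1)\,\ell(1-e^{-\tau})\big).$$
The symmetric matrix $D_v\Gamma_a$ has eigenvalues $\sqrt\varrho$ and $g'/\sqrt\varrho$, and $\|D_a\Gamma_a\|=|\nabla_ag|/\sqrt{2g}$. Therefore, locally uniformly in $a$,
$$\varrho\to1,\qquad D_v\Gamma_a\to I,\qquad D_a\Gamma_a\to0\qquad\text{as }|v|\to\infty.\tag{3}$$

### B.2 A network that is correct on a square

We construct a network with parameter $a$ and $O(1)$ blocks that maps $(v_0,X_0,Y_0)$ to $(\Gamma_av_0,X_0,Y_0)$ whenever
$$v_0\in\mathbb R^2,\qquad X_0\in[1,2],\qquad Y_0\in[-2,-1].$$
Write $\tau=|v_0|^2/2$ and $u=1-e^{-\tau}$.

**(i)** Apply $v\leftarrow v/\sqrt X$. The variable $v$ is now frozen until step (v), so the blocks in between may depend on $\nu:=|v|^2/2=\tau/X_0$. Put $E(t)=\int_0^te^{-\nu s}ds$. Then
$$E(t+\tilde t)=E(t)+e^{-\nu t}E(\tilde t),\qquad E^{-1}(Y)=Y\varphi(1-\nu Y)\quad\text{for }\nu Y<1,$$
where $\varphi(t)=\log t/(t-1)$ is smooth and positive on $(0,\infty)$.

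**(ii)** Apply
$$X\leftarrow X-E^{-1}(Y),\qquad Y\leftarrow E(X)+e^{-\nu X}Y,\qquad X\leftarrow X-E^{-1}(Y).$$
By the addition formula, these blocks send any $(X,Y)$ with $\nu Y<1$ to $(-E^{-1}(Y),E(X))$. We now hold $X=\omega:=-E^{-1}(Y_0)>0$ and $Y=\xi:=E(X_0)\in(0,2]$. Note that $\nu\xi=u$.

**(iii)** Keeping $X=\omega$, replace $\xi$ by $\tilde\xi=\int_0^\xi\ell(\nu s)^{-2}ds$. The blocks for this step are given below. Note that $\nu\tilde\xi=G(u)<1$.

**(iv)** Apply the inverse of (ii). This gives $Y=Y_0$ and $X=E^{-1}(\tilde\xi)=\varrho(\tau)X_0$. Indeed, $E^{-1}(\tilde\xi)$ equals $g(\tau)/\nu$ if $\nu>0$, and $X_0/\ell(0)^2$ if $\nu=0$.

**(v)** Apply $v\leftarrow\sqrt X\,v$, which yields $\Gamma_av_0$. Then restore $X_0$ by $X\leftarrow X/\varrho(g^{-1}(|v|^2/2))$.

**The blocks for (iii).** Consider the curve $\Lambda=(\ell G,\ell)$ on $[0,1]$. On each $[u_j,u_{j+1}]$ we have $\Lambda''=0$ and $\det(\Lambda',\Lambda)=1$. Hence $\Lambda(u)=M_j(u,1)$ there, for a matrix $M_j\in SL_2(\mathbb R)$ depending smoothly on $a$.

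For $1\le j\le5$, the matrix $M_{j-1}^{-1}M_j$ has determinant one and fixes $(u_j,1)$. So it has the form
$$(Y,X)\mapsto(Y,X)+c_j\,(Y-u_jX)\,(u_j,1),$$
with $c_j$ smooth in $a$. Let $V_j$ be this map with $Y-u_jX$ replaced by its positive part. We claim that
$$M_0V_1\cdots V_5\,(u,1)=\Lambda(u)\qquad(0\le u\le1).\tag{4}$$
Suppose $u\in[u_i,u_{i+1}]$. The maps $V_j$ with $j>i$ fix $(u,1)=M_i^{-1}\Lambda(u)$. For $j\le i$, the value of $Y-u_jX$ at $M_j^{-1}\Lambda(u)$ is
$$\det\big(\Lambda(u),\Lambda(u_j)\big)=\ell(u)\ell(u_j)\big(G(u)-G(u_j)\big)\ge0.$$
So $V_j$ sends $M_j^{-1}\Lambda(u)$ to $M_{j-1}^{-1}\Lambda(u)$. Downward induction proves (4).

Put $\xi_j=u_j/\max(\nu,u_j/2)$. Step (iii) consists of the following blocks.

1. $Y\leftarrow XY$, which gives $(Y,X)=\omega(\xi,1)$.
2. For $j=5,\dots,1$: first $Y\leftarrow Y-\xi_jX$, then $X\leftarrow X+\nu c_j\max(Y,0)$, then $Y\leftarrow Y+\xi_jX$.
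3. $X\leftarrow\ell(0)X+\nu\ell'(0)Y$, then $Y\leftarrow Y/\ell(0)$.
4. $Y\leftarrow Y/X$, then $X\leftarrow X/\ell(G^{-1}(\nu Y))$.

Suppose $\nu>0$. If each $\xi_j$ were $u_j/\nu$, items 2 and 3 would be the positively homogeneous map in (4), conjugated by $(Y,X)\mapsto(\nu Y,X)$. Their output would be $\omega\ell(u)(\tilde\xi,1)$. In fact $\xi_j=\min(u_j/\nu,2)$, but the output is the same. The indices with $u_j/\nu>2$ are processed first, and both versions of their blocks fix $\omega(\xi,1)$ because $\xi\le2$.

If $\nu=0$, item 2 is the identity and item 3 gives this output directly. In both cases, item 4 yields $(Y,X)=(\tilde\xi,\omega)$.

**Extension to global blocks.** Some of the non-linearities above are defined, or positive, only on part of their domain. We extend them without changing their values on the inputs under consideration.

In (ii)–(iv), we need $1-\nu Y>0$ when evaluating $\varphi$, and $X>0$ when multiplying or dividing by $X$. At each such point, the quantity in question is a positive continuous function of $(a,\nu,X_0,Y_0)$. Since $(X_0,Y_0)$ ranges over a compact square, it is bounded below by a smooth positive function of $(a,\nu)$. Replace it by its maximum with that function.

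Similarly, under the square roots in (i) and (v), replace $X$ by its maximum with a small smooth positive function of $a$. This is possible in (v) by (3). Finally, clip the argument of $G^{-1}$ to $[0,1]$. All non-linearities are now locally Lipschitz, and all scale factors are positive.

After conjugating by a fixed coordinatewise affine map, we may assume that the square is $[-1,1]^2$.

### B.3 Removing the restriction to a square

For $\theta\in[0,1]$, let $a^\theta$ be the entrywise power, and define
$$k_\theta=\Gamma_{a^\theta},\qquad\tilde k_\theta=\Gamma_a\circ\Gamma_{a^{1-\theta}}^{-1}.$$
Then $k_0=\tilde k_0=\mathrm{id}$ and $\Gamma_a=\tilde k_{1-\theta}\circ k_\theta$. By B.2, each of these two families is computed, for auxiliary variables in $[-1,1]^2$, by a network with parameter $(a,\theta)$ and $O(1)$ blocks.

Write the five extra coordinates as $w\in\mathbb R^3$ and $r\in\mathbb R^2$. Choose a smooth $\theta(r)\in[0,1]$ that equals $0$ where $|r_2|>|r_1|+1$ and equals $1$ where $|r_1|>|r_2|+1$. We show that
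$$(v,w,r)\mapsto(k_{\theta(r)}v,\,w,\,r)\tag{5}$$
is a network with $O(1)$ blocks. The same argument with $r_1,r_2$ exchanged applies to $\tilde k_{1-\theta(r)}$, and composing the two proves the lemma.

Let $L=2|r_1|+3$, and put
$$\hat\theta(r)=\sum_{j\ge0}\theta(r_1,r_2-jL),\qquad H(v,w,r)=(k_{\hat\theta(r)}v,\,w,\,r).$$
The summands have disjoint, locally finite supports. So $\hat\theta$ is locally Lipschitz with values in $[0,1]$.

Let $J$ be the block $r_2\leftarrow r_2+L$. The commutator $HJH^{-1}J^{-1}$ fixes $(w,r)$ and acts on $v$ by
$$k_{\hat\theta(r)}\circ k_{\hat\theta(r_1,r_2-L)}^{-1}.$$
We have $\hat\theta(r)=\theta(r)+\hat\theta(r_1,r_2-L)$, and at most one term on the right is nonzero. Hence this commutator equals (5). It remains to show that $HJH^{-1}$ is a network.

For $i=1,2,3$, let $\Omega_i=\{|w_j|\le|w_i|+1\text{ for all }j\}$. Choose a smooth partition of unity $\chi_i(w)$ with $\chi_i=0$ outside $\Omega_i$. Let $J_i$ be the block $r_2\leftarrow r_2+L\chi_i(w)$, so that $J=J_1J_2J_3$.

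Define a network $N_i$ as follows. Divide the two coordinates $w_j$, $j\ne i$, by $1+|w_i|$. Run the network for $k_\theta$ with these as auxiliary variables and with $\theta=\hat\theta(r)$. Then undo the division.

By construction, $N_i=H$ on $\Omega_i$. Both maps are bijections and $H(\Omega_i)=\Omega_i$, so both preserve $\Omega_i$ and its complement. The block $J_i$ preserves $\Omega_i$ and is the identity outside it. Therefore $N_iJ_iN_i^{-1}=HJ_iH^{-1}$ everywhere, and
$$HJH^{-1}=\prod_{i=1}^3N_iJ_iN_i^{-1}.\qquad∎$$

## C Proof of Lemma 4

Assume $e=e_1$, and let $\Sigma_r=\{x:\operatorname{dist}(x_1,12\mathbb Z)\le r\}$. A fixed periodic partition of unity splits $\sigma$ into two functions, supported in $\Sigma_4$ and $\Sigma_4+6e$. Both are finely small when $\sigma$ is, and we can treat them in succession with tolerance $\eta/3$. So assume that $\sigma$ is supported in $\Sigma_4$.

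Fix a smooth function $q$ with $0<q\le\rho$ and $\partial_1q=0$ on $\Sigma_5$. For example, take
$$q=\sum_{k\in\mathbb Z}\zeta(x_1-12k)\,q_k(x_2,\dots,x_n).$$
Here the translates of $\zeta$ form a smooth partition of unity, $\zeta$ is supported in $[-7,7]$ and equals $1$ on $[-5,5]$, and $q_k$ is smooth with $0<q_k\le\min_{|x_1-12k|\le7}\rho$. Then
$$\sigma(x)\ne0\quad\Longrightarrow\quad q(x+te)=q(x)\ \text{ for }0\le t\le1.\tag{6}$$

**The network.** Put $\lambda=6\tilde\rho/q-5$ and $\mu=\sigma/q$. Define
$$\begin{aligned}
a^1(x)&=\big(\lambda(x),1,1,1,1,1,1\big),\\
a^2(x)&=\big(1,\,1,\,1-3\mu(x),\,1,\,1,\,1+3\mu(x),\,1\big),\\
a^3(x)&=\big(\lambda(x),\,1,\,1-3\mu(x),\,1,\,1,\,1+3\mu(x-\alpha e),\,1\big).
\end{aligned}$$
All entries are positive when $(\tilde\rho,\sigma)$ is finely close to $(\rho,0)$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,u_3]$ and to $1$ on $[u_4,1]$. Set
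$$S_i(x,v)=(x,\Gamma_{a^i(x)}v),\qquad\Psi(x,v)=\big(x+\alpha\chi(u(v))e,\;v\big),$$
$$F=S_3\circ\Psi\circ S_2^{-1}\circ\Psi^{-1}\circ S_1^{-1}.$$
Since $\Psi$ is a block, Lemma 3 shows that $F\times\mathrm{id}_{\mathbb R^5}$ is a network with $O(1)$ blocks. By B.1, it is a $C^1$ diffeomorphism.

**The pushforward.** Each factor acts on $(x,u)$ and fixes the direction of $v$, which remains uniform and independent. So we track densities with respect to $dx\,du$, starting from $\tilde\rho(x)$. By (1) and (6),
$$qZ(a^1)=\tilde\rho,\qquad Z(a^2)=1,\qquad qZ(a^3)=\tilde\rho+\Delta_{\alpha e}\sigma.\tag{7}$$

1. After $S_1^{-1}$, the density is $q(x)P_{a^1(x)}(u)$. This equals $q(x)$ for $u\ge u_1$. The next three maps fix $\{u\le u_1\}$ pointwise, so in the next three steps we consider only $u\ge u_1$.
2. After $\Psi^{-1}$, the density is $q(x+\alpha\chi(u)e)$.
3. After $S_2^{-1}$, it is $q(x+\alpha\chi(u)e)P_{a^2(x)}(u)$. Indeed, if $\sigma(x)\ne0$, the previous density is constant in $u$ by (6). If $\sigma(x)=0$, the map is the identity on this fiber and $P_{a^2(x)}=1$.
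4. After $\Psi$, it is $q(x)P_{a^2(x-\alpha\chi(u)e)}(u)$.

The second factor in step 4 equals $P_{a^2(x)}$ on $[u_1,u_3]$, equals $1$ on $[u_3,u_4]$, and equals $P_{a^2(x-\alpha e)}$ on $[u_4,1]$. Including the untouched interval $[0,u_1]$, the density is therefore exactly $q(x)P_{a^3(x)}(u)$. By (7), $S_3$ takes it to $\tilde\rho+\Delta_{\alpha e}\sigma$.

**The Jacobian.** Let $\mathbb S=\mathbb R^2\cup\{\infty\}$ be the one-point compactification of the $v$-plane. By (3), the map $(a,v)\mapsto(a,\Gamma_av)$ extends to a homeomorphism of $(0,\infty)^7\times\mathbb S$. Its Jacobian and the Jacobian of its inverse extend continuously, with value $I$ at $v=\infty$. The corresponding statements hold for $\Psi$, which is a translation for large $|v|$.

Let $Q$ be a closed unit cube in $x$, and let $Q'$ be the concentric cube of side $7$. For $x\in Q$, the formula for $F$ uses $\tilde\rho$ and $\sigma$ only on $Q'$. By the chain rule, $DF(x,v)$ is jointly continuous in $(x,v)\in Q\times\mathbb S$ and in $(\tilde\rho,\sigma)\in C^1(Q')^2$ near $(\rho,0)$.

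When $\sigma=0$, we have $S_2=\mathrm{id}$ and $S_3=S_1$, so $F=\mathrm{id}$. Since $Q\times\mathbb S$ is compact, some positive $C^1(Q')$ tolerance guarantees $\|DF-I\|\le\eta$ on $Q\times\mathbb R^2$. As $Q$ runs over the integer grid, the cubes $Q'$ form a locally finite family. These tolerances thus define the required fine neighborhood. ∎

## D Proof of Lemma 5

**Choice of shifts.** Set $\alpha_0=1$. For $k\ge1$, the triples in $(0,1)^3$ with $\max_{1\le j\le3}\operatorname{dist}(k\alpha_j,\mathbb Z)<c_*k^{-2/5}$ have measure at most $(2c_*)^3k^{-6/5}$. For small $c_*>0$, these bounds sum to less than one. Fix a triple outside all these sets, and put $\lambda_{jk}=e^{-2\pi\mathrm ik\alpha_j}-1$. Then
$$\Big(\sum_{j=1}^3|\lambda_{jk}|^2\Big)^{-1/2}\lesssim|k|^{2/5}\qquad(k\ne0).\tag{8}$$
Constants in $\lesssim$ depend only on $n$.

**The neighborhood.** Define
$$W(x)=\min\{\epsilon(\tilde x):\|\tilde x\|_\infty\le\max(2,\|x\|_\infty)\}.$$
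This function is positive, continuous and at most $\epsilon$. It does not increase if we enlarge the absolute value of a coordinate, or if we change a coordinate lying in $[-2,2]$ to any other value. Assume that
$$|h|_2(x)<c\,W(x)e^{-\|x\|_1},$$
where $c>0$ will be chosen at the end.

**Reduction to one direction.** Fix a smooth $\beta$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\beta(t+k)=1$. Then $\int\beta=1$. Put
$$h^{(i)}=\beta(x_1)\cdots\beta(x_i)\int h\,dx_1\cdots dx_i,\qquad h_i=h^{(i-1)}-h^{(i)}.$$
Since $h^{(0)}=h$ and $h^{(n)}=0$, we have $h=\sum_ih_i$. Also $\int h_i\,dx_i=0$ and $|h_i|_2\lesssim cWe^{-\|x\|_1}$. Fix $i$, and write $x=(t,z)$ with $t=x_i$.

**The periodic part.** The function $\Pi(t,z)=\sum_kh_i(t+k,z)$ is $C^2$, is $1$-periodic with mean zero in $t$, and satisfies $|\Pi|_2\lesssim cW(0,z)$. Let $\hat\Pi_k(z)$ be its Fourier coefficients. For $j=1,2,3$, define the real functions
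$$\phi_j(t,z)=\sum_{k\ne0}\frac{\overline{\lambda_{jk}}}{\sum_{l=1}^3|\lambda_{lk}|^2}\,\hat\Pi_k(z)\,e^{2\pi\mathrm ikt}.$$
Let $\psi$ be $\Pi$ or any of its first partial derivatives. By Cauchy–Schwarz and Parseval,
$$\sum_{|k|\ge K}|k|^{2/5}|\hat\psi_k(z)|\lesssim\Big(\sum_{|k|\ge K}|k|^{-6/5}\Big)^{1/2}\sup_t|\partial_t\psi(t,z)|\lesssim K^{-1/10}\,cW(0,z).$$
Together with (8), this shows that the series converge in $C^1$, with $|\phi_j|_1\lesssim cW(0,z)$. Comparing Fourier coefficients gives $\sum_{j=1}^3\Delta_{\alpha_je_i}\phi_j=\Pi$. Set $\sigma_{ij}=\beta(t)\phi_j$. Then $|\sigma_{ij}|_1\lesssim cW$.

**The remainder.** Let $R=h_i-\sum_{j=1}^3\Delta_{\alpha_je_i}\sigma_{ij}$. The subtracted terms are supported in $|t|\le2$, so $|R|_1\lesssim cWe^{-|t|}$. The periodization of $\sigma_{ij}$ is $\phi_j$, so $\sum_kR(t+k,z)=0$. Define
$$\sigma_{i0}(t,z)=\sum_{k\ge1}R(t+k,z)=-\sum_{k\le0}R(t+k,z).$$
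Then $\sigma_{i0}\in C^1$ and $\Delta_{e_i}\sigma_{i0}=R$. The first series for $t\ge0$, and the second for $t\le0$, give $|\sigma_{i0}|_1\lesssim cW$. Taking $c$ small makes every $|\sigma_{ij}|_1$ less than $\epsilon$. ∎

## E Technical lemmas

### E.1 Proof of Lemma 1

**(a)** Let $T^{(i)}(x)=(T_1(x),\dots,T_i(x),x_{i+1},\dots,x_d)$. For fixed $x_{>i}$, the map $x_{\le i}\mapsto T_{\le i}(x)$ is strongly monotone. It is therefore a bijection of $\mathbb R^i$ with positive Jacobian determinant. So $T^{(i)}$ is an orientation-preserving smooth diffeomorphism of $\mathbb R^d$. Each $T^{(i)}\circ(T^{(i-1)})^{-1}$ changes only coordinate $i$, and the composition of these $d$ maps is $T$.

**(b)** The marginals of $p$ need not be smooth, so we first simplify the density. Choose a smooth $\omega$ with
$$0<\omega(t)\le\min\Big(e^{-|t|},\ \min_{\|x\|_\infty\le|t|}p(x)\Big).$$
Then $b(x)=\prod_j\omega(x_j)\le p(x)$. Using a partition of unity, write $p=b+\sum_{i=1}^dp_i$, where $p_i\ge0$ is smooth and supported in $\{|x_l|\le|x_i|+1\text{ for all }l\}$.

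Let $\beta$ be a smooth probability density supported in $[-1,1]$. For $j=1,\dots,d$ in turn, replace every $p_i$ with $i\ne j$ by $\beta(x_j)\int p_i\,dx_j$. This preserves smoothness and the support conditions.

In round $j$, consider a line in direction $e_j$. The old and new total densities are positive, agree for $|x_j|\ge R$, and have the same integral over $[-R,R]$. Here $R$ can be chosen locally uniformly in the other coordinates. Hence the equation
$$\int_{-R}^{g(t)}p_{\rm new}=\int_{-R}^tp_{\rm old}$$
defines a coordinate map $g$ that takes the old density to the new one. It does not depend on $R$, is the identity for large $|t|$, and is smooth by the implicit function theorem.

After $d$ rounds, the density is positive and is a finite sum of products of smooth integrable functions of one variable. Its conditional distribution functions $F_i(x_i\mid x_{<i})$ are therefore smooth, with positive derivative in $x_i$. Let $\Phi$ be the Gaussian distribution function. The coordinate maps $x_i\leftarrow\Phi^{-1}(F_i(x_i\mid x_{<i}))$, applied for $i=d,\dots,1$, form the Knothe–Rosenblatt map to $\gamma_d$. Inverting all $2d$ maps proves the claim. ∎

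### E.2 The claims in Remarks 1 and 2

Suppose $f_\#\gamma_{d+9}=p\times\gamma_9$, and write $f(z)=(x,y)\in\mathbb R^d\times\mathbb R^9$.

Let $p=\mathcal N(0,\kappa^{-1}I)$, and let $f$ be $(A,B)$-conditioned. Since $\log|\det Df|$ is bounded, the change of variables formula gives $\kappa|x|^2+|y|^2=|z|^2+O(1)$. Also,
$$A|z|-O(1)\le|f(z)|\le B|z|+O(1).$$
Letting $f(z)\to\infty$ with $y=0$ gives $A\le\kappa^{-1/2}$. Doing so with $x=0$ gives $B\ge1$.

Now suppose that every block of $f$ is globally Lipschitz. Since $x_{S^c}$ is unbounded, each scale function $s$ must be constant, and so $\det Df$ is constant. The resulting obstruction is the one for volume-preserving flows in [DWSK24]. Change of variables gives
$$U(x)-\min U+|y|^2/2=|z|^2/2.$$
Thus the volume of $\{U(x)-\min U+|y|^2/2\le t\}$ is proportional to $t^{(d+9)/2}$.

Take $U$ as in Theorem 1, equal to $|x|^2/2$ near the origin but not everywhere. Then $U\ge|x|^2/2$, with strict inequality on an open set. The volume equals that of the ball of radius $\sqrt{2t}$ for small $t$, and is strictly smaller for some larger $t$. This is a contradiction. ∎
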